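# THE DIMENSION LIMIT OF TWO-STEP SEMIPARAMETRIC QUANTILE REGRESSION WITH NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A conditional quantile in a single-index model can be estimated by fitting a linear quantile regression and then smoothing the same responses against the fitted index. When the number $p$ of covariates is fixed, this estimator has the limit law of an oracle that knows the index. We determine how fast $p$ may grow. We assume normal covariates, a smooth model with nonzero population slope, evaluation points of bounded Mahalanobis norm, $p/\log n\to\infty$ and $\limsup p/n<1$. For every such model, under standard conditions on the bandwidth $h$, the oracle law holds at all index values if and only if $p^2h/n\to0$. For $h\asymp n^{-1/5}$ the threshold is $n^{3/5}$. Beyond $n^{4/5}$, the smoother returns exactly the linear fit on a whole interval, whatever the link, with probability tending to one. The proofs use an exact finite-sample law for the first step. It implies that, up to proportional dimension, the data in a shrinking window of fitted values are close in total variation to a conditionally independent sample.

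*Key words and phrases:* Diverging dimension, local limit theorem, local linear regression, oracle property, quantile regression, single-index model.

## 1. Introduction

Linear quantile regression (Koenker and Bassett (1978)) handles many covariates cheaply, while local quantile smoothing (Fan, Hu, and Truong (1994); Yu and Jones (1998)) handles one covariate flexibly. Single-index models combine these advantages, but are often fitted by iteration (Wu, Yu, and Yu (2010)). Zhu, Huang, and Li (2012) showed that iteration can be avoided. Under the linearity condition, the slope of a misspecified linear quantile regression points along the index, in the spirit of Li and Duan (1989). One local linear fit then has the same limit law as if the index were known. They recommended the procedure for high-dimensional covariates, although their theory keeps the dimension fixed.

We study their model,
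$$Y=G(Z)+\sigma(Z)\varepsilon,\qquad Z=\mathbf x^\top\boldsymbol\beta_0, \tag{1.1}$$
where $\varepsilon$ is independent of $\mathbf x$. We take $\mathbf x\sim N_p(0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ nonsingular and $\boldsymbol\beta_0^\top\boldsymbol\Sigma\boldsymbol\beta_0=1$. Normal covariates satisfy the linearity condition and are used in their simulations. The law of $(Z,Y)$ is fixed, while $p$, $\boldsymbol\Sigma$ and $\boldsymbol\beta_0$ vary with $n$.

Two lines of work bear on this question. Mammen, Rothe, and Schienle (2012) expanded smoothers with generated covariates when the first-stage error is small relative to the bandwidth. The other line concerns residuals of high-dimensional fits. Mammen (1996) found a distortion of order $p/n$ in their empirical distribution. El Karoui et al. (2013), Donoho and Montanari (2016), and Thrampoulidis, Abbasi, and Hassibi (2018) described M-estimators with $p\asymp n$ through proximal maps. Bai et al. (2021) and Gibbs, Cherian, and Candès (2025) treated quantile regression, and Bellec (2022) treated single-index models.

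These proximal descriptions concern single observations or first-order limits of averages. The limit law of a smoother depends on the joint behavior of about $nh$ fitted values, selected by the fit itself. Sawaya, Uematsu, and Imaizumi (2024), who estimate the link after a ridge fit, impose the joint independence they need as an assumption.

Under the conditions in Appendix A.1, we prove the following.

(a) The oracle property holds at all index values if and only if $p^2h/n\to0$. The necessity holds separately for every admissible link, error law and quantile level. At the threshold the limit acquires an explicit bias, and it has an atom where the quantile curve locally coincides with its linear approximation.

(b) If $p/(nh)\to\infty$ and $p^2h/(n\log n)\to\infty$, then with probability tending to one the second step equals the first on an interval of length at least a constant times $p/n$.

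(c) The observations whose fitted values lie in a set of vanishing length can be replaced, in total variation, by a conditionally i.i.d. sample from an explicit law. This holds up to proportional dimension and requires no moments of $Y$.

The cause of (a) and (b) is that the first step interpolates $p+1$ observations. In the scatterplot passed to the second step they lie on one line, and they attract the local fit. Result (c) makes this precise.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Conditions and proofs are collected in the Appendix.

## 2. The Two-Step Procedure in Growing Dimension

Fix $\tau\in(0,1)$ and let $\rho_\tau(r)=r\{\tau-\mathbf 1(r<0)\}$. Write $F(y\mid z)$ and $f(y\mid z)$ for the conditional distribution function and density of $Y$ given $Z=z$. From a random sample, the first step computes
$$(\hat u,\hat{\boldsymbol\beta})=\operatorname*{argmin}_{u,\boldsymbol\beta}\sum_{i=1}^n\rho_\tau(Y_i-u-\mathbf x_i^\top\boldsymbol\beta),\qquad \hat L_i=\hat u+\mathbf x_i^\top\hat{\boldsymbol\beta}. \tag{2.1}$$
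Its population value is $(u_0,\kappa_0\boldsymbol\beta_0)$, where $T=u_0+\kappa_0Z$ is determined by
$$E[\{F(T\mid Z)-\tau\}(1,Z)]=0. \tag{2.2}$$
We assume $\kappa_0\ne0$. Let $f_T$ be the density of $T$, let $z(t)=(t-u_0)/\kappa_0$, and let $G_\tau(t)$ be the $\tau$-th quantile of $Y$ given $T=t$. The second step sets $\hat G_\tau(t)=\hat\eta_0$, where $(\hat\eta_0,\hat\eta_1)$ minimizes
$$\sum_{i=1}^n\rho_\tau\{Y_i-\eta_0-\eta_1(\hat L_i-t)\}K\{(\hat L_i-t)/h\}. \tag{2.3}$$
Including the intercept in the index does not change the procedure. It makes the first-step fit the identity function of $t$.

### 2.1. The law of the first step

Let $\hat\kappa=\boldsymbol\beta_0^\top\boldsymbol\Sigma\hat{\boldsymbol\beta}$, $\hat s=\|\boldsymbol\Sigma^{1/2}(\hat{\boldsymbol\beta}-\hat\kappa\boldsymbol\beta_0)\|$ and $\hat\xi_i=\mathbf x_i^\top(\hat{\boldsymbol\beta}-\hat\kappa\boldsymbol\beta_0)/\hat s$. With $\hat\theta=(\hat u,\hat\kappa,\hat s)^\top$ and $\hat{\mathbf v}_i=(1,Z_i,\hat\xi_i)^\top$, we have $\hat L_i=\hat\theta^\top\hat{\mathbf v}_i$. The residuals $\hat r_i=Y_i-\hat L_i$ and the dual variables $\hat a_i\in[\tau-1,\tau]$ satisfy
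$$\hat a_i=\tau-\mathbf 1(\hat r_i<0)\ \text{ if }\hat r_i\neq0,\qquad \sum_i\hat a_i(1,\mathbf x_i^\top)=0. \tag{2.4}$$
Put $\hat O_i=(\hat{\mathbf v}_i,\hat r_i,\hat a_i)$.

We compare these dependent variables with the proximal law of El Karoui et al. (2013), specialized to the check loss. Let $\theta=(u,\kappa,s)^\top$ with $s>0$, let $\lambda>0$, and write $\gamma=\lambda s$. Take $g\sim N(0,1)$ independent of $(Z,Y)$, and define
$$\begin{gathered}R=Y-u-\kappa Z-sg,\qquad a=\operatorname{median}(\tau-1,R/\gamma,\tau),\qquad r=R-\gamma a,\\ \xi=g+\lambda a,\qquad \mathbf v=(1,Z,\xi)^\top,\qquad L=\theta^\top\mathbf v=Y-r,\qquad I=\mathbf 1(r=0).\end{gathered}$$
The law $P_{\theta,\lambda}$ of $O=(\mathbf v,r,a)$ has density
$$\gamma^{I}\phi(z)\phi(\xi-\lambda a)f(L+r\mid z) \tag{2.5}$$
with respect to $dz\,d\xi\,dr$ on $\{I=0\}$ and $dz\,d\xi\,da$ on $\{I=1\}$. Here $\phi$ is the standard normal density.

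For a sample $O_1,\dots,O_n$ from this law, let $H=\{i:I_i=1\}$, $N=|H|$, $\mathbf S=\sum_ia_i\mathbf v_i$, and
$$\mathbf B=\sum_{i\in H}\mathbf v_i\mathbf v_i^\top,\qquad \mathbf c=\sum_{i\in H}a_i\mathbf v_i,\qquad D=\det(\mathbf B)\frac{\|\mathbf a_{H^c}\|^2+\mathbf c^\top\mathbf B^{-1}\mathbf c}{\|\mathbf a\|^2}.$$
Inside an expectation, the factor $\delta_0(\mathbf S)$ means that $d\mathbf a_H$ is replaced by $(\det\mathbf B)^{-1/2}$ times Lebesgue measure on the affine space $\{\mathbf a_H:\mathbf S=0\}$. Let $\chi_p$ be the chi-squared density with $p$ degrees of freedom.

**Theorem 1.** *Let $3\le p\le n-2$, and let $Y$ have a conditional density $f(y\mid Z)$ given $\mathbf x$. For every $\lambda>0$ and measurable $\Psi\ge0$,*
$$E\Psi(\hat\theta,\hat O_1,\dots,\hat O_n)=\int_{\mathbb R^2\times(0,\infty)}E_{\theta,\lambda}\left[\Psi(\theta,O_1,\dots,O_n)\frac{D\,\delta_0(\mathbf S)\mathbf 1(N=p+1)}{\gamma^3\chi_p(\lambda^2\|\mathbf a\|^2)}\right]d\theta .$$

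The starting point is the finite-sample density of Koenker and Bassett (1978), which Portnoy (2012) combined with local limit theory for fixed $p$. Related Kac–Rice calculations for smooth losses have been made on the exponential scale (Asgari, Montanari, and Saeed (2025)). In Theorem 1 only four constraints remain, whatever the dimension.

Put $\alpha=(p+1)/n$. We center the constraints by choosing a solution $(\theta_n,\lambda_n)$ of
$$E_{\theta,\lambda}(a\mathbf v)=0,\qquad E_{\theta,\lambda}(I)=\alpha. \tag{2.6}$$

**Lemma 1.** *Under conditions* (i) *and* (iii), (2.6) *has a solution for all large $n$. Any sequence of solutions is bounded and satisfies $s_n\asymp\lambda_n\asymp\alpha^{1/2}$. If $\alpha\to0$, then*
$$\frac{\gamma_n}\alpha\to\gamma_1=\frac1{Ef(T\mid Z)},\qquad \frac{s_n^2}\alpha\to\tau(1-\tau)\gamma_1^2,\qquad \frac{(u_n-u_0,\kappa_n-\kappa_0)}\alpha\to(u_1,\kappa_1),$$
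*where $(u_1,\kappa_1)$ solves*
$$E\Big[\Big\{f(T\mid Z)\big(u_1+\kappa_1Z+\gamma_1(\tau-\tfrac12)\big)+\tfrac12\tau(1-\tau)\gamma_1^2\,\partial_yf(T\mid Z)\Big\}(1,Z)\Big]=0. \tag{2.7}$$

For homoscedastic linear models, this expansion is due to Bai et al. (2021).

**Theorem 2.** *Assume conditions* (i)–(iii). *There are matrices $\boldsymbol\Omega_n$, with eigenvalues bounded away from zero and infinity, having the following property. Draw $\theta^*\sim N_3(\theta_n,\boldsymbol\Omega_n/n)$ and, given $\theta^*$, draw an i.i.d. sample of size $n$ from $P_{\theta^*,\lambda_n}$. For any nonrandom Borel sets $\mathcal T_n$ whose Lebesgue measure tends to zero, the total variation distance between the laws of*
$$\big(\hat\theta,\{(i,\hat O_i):\hat L_i\in\mathcal T_n\}\big)\quad\text{and}\quad\big(\theta^*,\{(i,O_i):L_i\in\mathcal T_n\}\big)$$
*tends to zero.*

The event $s^*\le0$ has vanishing probability and is ignored. Some restriction to a window is needed, since the full fitted sample always has exactly $p+1$ zero residuals. Theorem 2 is analogous to the conditional limit theorems of Diaconis and Freedman (1988), in which a few global constraints are invisible in a vanishing fraction of the sample.

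### 2.2. The law of the second step

Fix $t\in\mathbb R$. Let $\mathbf x_0$ be any nonrandom sequence with $\mathbf x_0^\top\boldsymbol\beta_0=z(t)$ and $\mathbf x_0^\top\boldsymbol\Sigma^{-1}\mathbf x_0=O(1)$. Put $\hat t=\hat u+\mathbf x_0^\top\hat{\boldsymbol\beta}$ and
$$\mathcal E_n(t)=\hat G_\tau(\hat t)-G_\tau(t)-\tfrac12\mu_2G_\tau''(t)h^2,$$
where $\mu_2=\int x^2K(x)dx$. Let $\nu_j=\int x^jK^2(x)dx$ and $w(t)=f_T(t)f\{G_\tau(t)\mid z(t)\}$. The *oracle property at $t$* is the conclusion of Theorem 3 of Zhu, Huang, and Li (2012):
$$(nh)^{1/2}\mathcal E_n(t)\to_d N\{0,\Delta(t)\},\qquad \Delta(t)=\tau(1-\tau)\nu_0f_T(t)/w^2(t). \tag{2.8}$$

To describe departures from (2.8), let $k(t,y)=f_T(t)[F\{y\mid z(t)\}-\tau]$ and $j(t)=\frac{d}{dt}k(t,t)$. Define the following functions of $(t,y)$:
$$\begin{gathered}e=-\partial_t[\{u_1+\kappa_1z(t)\}k]+\tau(1-\tau)\{\tfrac12\gamma_1^2\partial_t^2k+\gamma_1f_T'\},\\ e_+=e+\gamma_1\{(1-\tau)j-\tau\partial_tk\},\qquad e_-=e+\gamma_1\{(1-\tau)\partial_tk-\tau j\}.\end{gathered}$$
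The bias coefficients are the continuous functions
$$b_\pm(t)=-e_\pm\{t,G_\tau(t)\}/w(t),\qquad b_0(t)=G_\tau'(t)\{u_1+\kappa_1z(t)\}.$$
Let $\mathcal C=\{t:G_\tau(t)=t\}$ be the set on which the quantile curve meets its linear approximation. At $y=t$ we have $e_+-e_-=\gamma_1\partial_yk$, so
$$b_-(t)-b_+(t)=\gamma_1>0\qquad\text{for }t\in\mathcal C. \tag{2.9}$$

**Theorem 3.** *Assume conditions* (i)–(iv), *$p/n\to0$, and $p(h/n)^{1/2}\to c\in[0,\infty]$. For $t\notin\mathcal C$, let $\pm$ be the sign of $G_\tau(t)-t$.*

(a) *If $c=0$, then* (2.8) *holds at every $t$.*

(b) *Let $0<c<\infty$. If $t\notin\mathcal C$, then $(nh)^{1/2}\mathcal E_n(t)\to_dN\{c(b_0+b_\pm),\Delta\}$. If $t$ is interior to $\mathcal C$, the limit is $cb_0+\eta_0$, where $(\eta_0,\eta_1)$ minimizes*
$$\frac{\eta_0^2+\mu_2\eta_1^2}2-\Big(\mathcal N_0+c\,\frac{b_++b_-}2\Big)\eta_0-\mathcal N_1\eta_1+\frac{c\gamma_1}2\int|\eta_0+\eta_1x|K(x)dx. \tag{2.10}$$
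*Here $\mathcal N_0\sim N(0,\Delta)$ and $\mathcal N_1\sim N(0,\Delta\nu_2/\nu_0)$ are independent, and $P(\eta_0=0)>0$.*

(c) *Let $c=\infty$. Then $(n/p)\mathcal E_n(t)$ converges in probability to $b_0+b_\pm$ if $t\notin\mathcal C$, and to $b_0+\operatorname{median}(b_+,0,b_-)$ if $t$ is interior to $\mathcal C$.*

The interpolated points thus act as a nondifferentiable penalty on departures from the linear fit. For larger $p$, this penalty removes the second step entirely on part of the range.

**Theorem 4.** *Assume conditions* (i)–(iv) *and $p^2h/(n\log n)\to\infty$.*

(a) *If $p/(nh)\to\infty$, there are $c_0>0$ and nonrandom intervals $\mathcal J_n$, contained in a fixed bounded set and of length at least $c_0p/n$, such that*
$$P\{\hat G_\tau(t)=t\text{ for all }t\in\mathcal J_n\}\to1. \tag{2.11}$$

(b) *If $p/n\to0$, then* (2.11) *holds for every fixed compact interval in*
$$\mathcal O_0=\{t\in\operatorname{int}\mathcal C:b_+(t)<0<b_-(t)\}.$$
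*This set is nonempty when $\mathcal C=\mathbb R$. It equals $\mathbb R$ if, in addition, $\sigma(\cdot)$ is constant.*

One might hope that the bias in Theorem 3 vanishes for some favorable links. The jump (2.9) prevents this, and leads to our main result.

**Theorem 5.** *Assume conditions* (i)–(iv). *If $p^2h/n\to0$, the oracle property holds at every $t$. Otherwise it fails at every $t$ in some nonempty open interval.*

## 3. Examples

### 3.1. A linear link

Let $Y=Z+\varepsilon$ with normal errors, and let $f_0$ be the error density at its $\tau$-th quantile. Equation (A.8) below gives $b_\pm=\mp1/(2f_0)$. The local fit is therefore thresholded toward the linear fit at level about $\alpha/(2f_0)$. The ratio of this level to the oracle standard deviation is
$$\frac\alpha2\left\{\frac{nhf_T(t)}{\tau(1-\tau)\nu_0}\right\}^{1/2}.$$
Take $n=500$ and $p=50$, the largest configuration in Zhu, Huang, and Li (2012). With the Epanechnikov kernel and a window holding one fifth of the data, the ratio is about $0.9$ for $\tau=0.5$ and $2.1$ for $\tau=0.05$. These figures evaluate an asymptotic formula and are not simulation results.

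### 3.2. A strictly convex link

Let $Y=\exp(Z)+\varepsilon$ with normal errors, and take $h\asymp n^{-1/5}$. By (2.2) and strict convexity, $\mathcal C$ has exactly two points. The oracle property holds for $\log n\ll p\ll n^{3/5}$. At the threshold, the asymptotic bias jumps by $c\gamma_1$ at each point of $\mathcal C$. When $p/n$ tends to a limit in $(0,1)$, the estimated curve contains an exactly straight segment of fixed length with probability tending to one, although the true curve is strictly convex.

## 4. Discussion

For normal covariates, the oracle property of the two-step procedure extends to $p=o\{(n/h)^{1/2}\}$ and no further. The failure occurs in every admissible model, so it cannot be avoided by assuming more smoothness, a monotone link, or symmetric errors.

Our lower bound concerns this procedure and is not a minimax bound. Normality is essential to Theorem 1, and we do not prove sufficiency under the linearity condition alone. We have also not treated penalized first steps, or evaluation points whose norm grows with $p$. Theorem 2 does not involve the smoother, so it applies equally to other local second steps.

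## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

(i) $F(y\mid z)$ is three times continuously differentiable on $\mathbb R^2$, and $f(y\mid z)>0$. The partial derivatives of $F$ of order at most three are bounded by $Ce^{C|z|}$.

(ii) $\kappa_0\ne0$.

(iii) $p/\log n\to\infty$ and $\limsup p/n<1$.

(iv) $K$ is a symmetric density, Lipschitz on $\mathbb R$ and supported on $[-1,1]$. Also $nh/\log n\to\infty$ and $nh^5=O(1)$.

Condition (i) holds in the simulation models of Zhu, Huang, and Li (2012), except with Laplace errors. Without (ii), the population slope does not identify the index. Condition (ii) holds when the conditional $\tau$-th quantile is strictly monotone in $z$, because a function with at most one sign change cannot satisfy (2.2) unless it vanishes. The proofs use (1.1) only through $F$.

Below, $c_0$ and $C$ are positive constants that may change from line to line. We use two facts about random convex functions (Pollard (1991); Knight (1998)). Pointwise convergence in probability is locally uniform. Finite-dimensional convergence in law to a function with an almost surely unique minimizer implies convergence in law of the minimizers.

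### A.2. Proof of Theorem 1

By equivariance, take $\boldsymbol\Sigma$ to be the identity and $\boldsymbol\beta_0$ the first coordinate vector. Let $\mathbf X$ be the design matrix, including the intercept. Almost surely (2.1) has a unique solution, with exactly $p+1$ zero residuals, and it is characterized by (2.4) (Koenker (2005, Sec. 2.2)).

For $|H|=p+1$ and $\mathbf r_H=0$, the map $(\mathbf b,\mathbf r_{H^c})\mapsto\mathbf Y=\mathbf X\mathbf b+\mathbf r$ has Jacobian $|\det\mathbf X_H|$. Hence
$$E\Psi=\sum_H\iint E_{\mathbf X}\Big[\Psi\,|\det\mathbf X_H|\,\mathbf 1\{\mathbf a_H\in(\tau-1,\tau)^{p+1}\}\prod_if(Y_i\mid Z_i)\Big]d\mathbf r_{H^c}\,d\mathbf b,$$
where the signs of $\mathbf r_{H^c}$ determine $\mathbf a_{H^c}$, and $\mathbf X^\top\mathbf a=0$ determines $\mathbf a_H$.

Let $q=p-2$ and write $\mathbf b=(u,\kappa,s\mathbf e)$ with $\mathbf e\in\mathbb S^{q}$, so that $d\mathbf b=s^qd\theta\,d\mathbf e$. By rotation invariance the integrand does not depend on $\mathbf e$. In particular, the fitted direction $\hat{\mathbf e}$ is uniform and independent of $(\hat\theta,\hat O_1,\dots,\hat O_n)$. We may take $\mathbf X=(\mathbf V,\mathbf W)$, where $\mathbf V$ has rows $\mathbf v_i^\top$ and $\mathbf W$ is an independent $n\times q$ standard normal matrix. Only $\det\mathbf X_H$ and $\mathbf a_H$ depend on $\mathbf W$.

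The solutions of $\mathbf S=0$ are $\mathbf a_H=\mathbf a^0+\mathbf Q\boldsymbol\zeta$, where $\mathbf a^0$ has minimum norm and the columns of $\mathbf Q$ form an orthonormal basis of $\ker\mathbf V_H^\top$. The remaining equations are
$$\boldsymbol\Gamma^\top\boldsymbol\zeta=-\mathbf W_H^\top\mathbf a^0-\mathbf W_{H^c}^\top\mathbf a_{H^c},\qquad \boldsymbol\Gamma=\mathbf Q^\top\mathbf W_H .$$
The matrix $\boldsymbol\Gamma$ is standard normal, and $|\det\mathbf X_H|=(\det\mathbf B)^{1/2}|\det\boldsymbol\Gamma|$. The right side of the first equation is independent of $\boldsymbol\Gamma$. Its coordinates are independent centered normals with variance $\varsigma^2=\mathbf c^\top\mathbf B^{-1}\mathbf c+\|\mathbf a_{H^c}\|^2$. Write $\phi_\varsigma$ for its density. For $\Psi_1\ge0$,
$$E_{\mathbf W}\{|\det\mathbf X_H|\Psi_1(\mathbf a_H)\}=(\det\mathbf B)^{1/2}\int\Psi_1(\mathbf a^0+\mathbf Q\boldsymbol\zeta)\,E\{(\det\boldsymbol\Gamma)^2\phi_\varsigma(\boldsymbol\Gamma^\top\boldsymbol\zeta)\}\,d\boldsymbol\zeta .$$

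Rotate $\boldsymbol\zeta$ to the first axis. The normal factor then multiplies the variance of the first row of $\boldsymbol\Gamma$ by $\varsigma^2/(\varsigma^2+\|\boldsymbol\zeta\|^2)$. Since $E(\det\boldsymbol\Gamma)^2=q!$ and $\varsigma^2+\|\boldsymbol\zeta\|^2=\|\mathbf a\|^2$, the inner expectation is $q!(2\pi\|\mathbf a\|^2)^{-q/2}\varsigma^2/\|\mathbf a\|^2$. Integrating out $\mathbf W$ therefore yields the measure
$$q!\,(2\pi\|\mathbf a\|^2)^{-q/2}D\,\delta_0(\mathbf S)\,d\mathbf a_H .$$

On $\{\mathbf S=0\}$ we have $\prod\phi(\xi_i)=e^{\lambda^2\|\mathbf a\|^2/2}\prod\phi(\xi_i-\lambda a_i)$. Relative to the product of the densities (2.5), the weight is thus
$$|\mathbb S^q|\,q!\,s^q\gamma^{-q-3}(2\pi\|\mathbf a\|^2)^{-q/2}e^{\lambda^2\|\mathbf a\|^2/2}D .$$
The duplication formula gives $|\mathbb S^q|q!(2\pi)^{-q/2}=2^{p/2}\Gamma(p/2)$. The weight therefore equals $D/\{\gamma^3\chi_p(\lambda^2\|\mathbf a\|^2)\}$. ∎

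### A.3. Proof of Lemma 1

Since $\partial(\lambda a)/\partial g=-I$, the first- and second-order identities of Stein (1981) give
$$E(\lambda ag+I)=0,\qquad E(\lambda ag+I)^2=\lambda^2Ea^2+EI. \tag{A.1}$$
The first can be written $EI=\lambda^2Ea^2-\lambda E(a\xi)$. So (2.6) is equivalent to $E(a\mathbf v)=0$ and $\lambda^2Ea^2=\alpha$.

Like Bellec and Koriyama (2023), we obtain existence from a convex problem. On $\mathbb R^2\times[0,\infty)$ define
$$\Phi_\alpha(\theta)=\sup_{a'}\big[E\{a'R-\rho_\tau(Y)\}-s\alpha^{1/2}\|a'\|_2\big],$$
where $a'$ ranges over $[\tau-1,\tau]$-valued random variables. This function is finite, convex, Lipschitz, nonincreasing in $\alpha$, and zero at the origin.

It also tends to infinity along every ray. Indeed, let $\|\theta\|=1$ and $L^\circ=u+\kappa Z+sg$, so that $\|L^\circ\|_2=1$. Take $a'=-\min(\tau,1-\tau)L^\circ\mathbf 1(|L^\circ|\le M)/M$ on $\{|Y|\le M'\}$, and $a'=\tau-\mathbf 1(Y<0)$ elsewhere. The resulting affine minorant has slope $-E(a'L^\circ)-s\alpha^{1/2}\|a'\|_2$ along the ray. As $\alpha<1$, this is positive when $M$ and then $M'$ are large. Thus $\Phi_\alpha$ has compact sublevel sets.

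For $s>0$, the quantity $\gamma\|a\|_2$ increases strictly and continuously in $\gamma$, from $0$ to $\|R\|_2\ge s$. There is therefore a unique $\gamma$, continuous in $\theta$, with $\gamma\|a\|_2=s\alpha^{1/2}$, that is, with $\lambda^2Ea^2=\alpha$. For this $\gamma$, the Cauchy–Schwarz inequality bounds the bracket in $\Phi_\alpha$ by
$$E\{a'r-\rho_\tau(Y)\}\le E\{\rho_\tau(r)-\rho_\tau(Y)\},$$
with equality throughout at $a'=a$. Hence $-E(a\mathbf v)$ is a subgradient of $\Phi_\alpha$. Being continuous, it is the gradient.

As $s\downarrow0$, we have $\gamma\to0$ and $a\to\tau-\mathbf 1(Y<u+\kappa Z)$. Then $E(a\xi)=E(ag)+\alpha^{1/2}\|a\|_2$ has a positive limit, so no minimizer has $s=0$. The solutions of (2.6) therefore correspond exactly to the minimizers. For $\alpha\le\alpha_0<1$ they lie in the compact set $\{\Phi_{\alpha_0}\le0\}$.

Next, $1\ge Ea^2\ge(1-\alpha)\min(\tau,1-\tau)^2$, which gives $\lambda_n\asymp\alpha^{1/2}$. By (2.5), the measure $\gamma^{-1}P_{\theta,\lambda}(\,\cdot\,,I=1)$ has density
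$$\phi(z)\phi(\xi-\lambda a)f(u+\kappa z+s\xi\mid z). \tag{A.2}$$
Its moments are continuous in $(\theta,\lambda)$, including at $s=0$ and $\lambda=0$, and its mass is positive. At a solution this mass is $\alpha/\gamma_n$. Hence $\gamma_n\asymp\alpha$ and $s_n\asymp\alpha^{1/2}$.

If $\alpha\to0$, every limit point of $(u_n,\kappa_n)$ solves (2.2), and $Ea^2\to\tau(1-\tau)$. This gives the limits of $\gamma_n/\alpha$ and $s_n^2/\alpha$. Finally,
$$E(a\mid Z)=\tau-\int_{\tau-1}^\tau E\{F(u+\kappa Z+sg+\gamma b\mid Z)\mid Z\}\,db .$$
Expand $F$ about $T$ and use $E\{a(1,Z)\}=0$. By (i), the remainder is $O\{(u_n-u_0)^2+(\kappa_n-\kappa_0)^2+\alpha^{3/2}\}$. Since $E\{f(T\mid Z)(1,Z)^\top(1,Z)\}$ is nonsingular, (2.7) follows. ∎

### A.4. Proof of Theorem 2

We bound the density in Theorem 1 from below and show that the bound has total mass one. It suffices to argue along subsequences on which $\alpha$, $\theta_n$, $\lambda_n$ and the bounded ratios in Lemma 1 converge. Fix $\mathbf d\in\mathbb R^3$, and take $\theta=\theta_n+n^{-1/2}\mathbf d$ and $\lambda=\lambda_n$. Then $s/s_n\to1$.

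**Step 1. Moments.** Put
$$\mathbf m=\big(a\mathbf v^\top,(I-\alpha)/\alpha^{1/2}\big)^\top,\qquad \ell=(\lambda ag+I)/(2\alpha)^{1/2}.$$
At $(\theta_n,\lambda_n)$, holding $\alpha$ fixed, define the $4\times4$ matrix
$$\mathbf J_n=\big(\partial_\theta E\mathbf m,\ (2\alpha)^{-1/2}\lambda\,\partial_\lambda E\mathbf m\big).$$
By (2.5), $\lambda ag+I$ is the score for $\log\lambda$. So the last column of $\mathbf J_n$ is $\operatorname{Cov}(\mathbf m,\ell)$. By (A.1), $E\ell=0$ for all $\theta$, and $E\ell^2=1$ at $\theta_n$.

For fixed $(Z,Y,g)$, we have $\partial_\theta a=-I\mathbf v/\gamma$ and $\lambda\partial_\lambda a=-Ia$. Using also $EI=-\lambda E(ag)$,
$$\partial_\theta E(a\mathbf v)=-\gamma^{-1}E\{I(1,Z,\xi+\lambda a)^\top\mathbf v^\top\},\qquad \partial_\theta EI=\lambda\gamma^{-1}E(Ig\mathbf v^\top).$$
These are given by moments of (A.2), and $\lambda/\alpha^{1/2}$ converges. Thus $\mathbf J_n\to\mathbf J$, say, and $n^{1/2}E_{\theta,\lambda}\mathbf m\to\mathbf J(\mathbf d^\top,0)^\top$.

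To find the determinant, let $\mathbf B_n=E(I\mathbf v\mathbf v^\top)/\gamma$ and $\mathbf c_n=E(Ia\mathbf v)/\gamma$ at the solution. Let $\nabla$ differentiate in $(\theta,\log\lambda)$. At the solution,
$$\nabla EI=\nabla(\lambda^2Ea^2)-\lambda\nabla E(a\xi),\qquad \nabla E(a\xi)=E(\xi\nabla a)+\nabla(\lambda^2Ea^2)/(2\lambda).$$
Row operations therefore reduce the Jacobian of $(E(a\mathbf v),EI)$ to
$$\begin{pmatrix}-\mathbf B_n&-\gamma\mathbf c_n\\-2\lambda^2\mathbf c_n^\top&2\lambda^2E\{a^2(1-I)\}\end{pmatrix}.$$
As $\lambda^2=\alpha/Ea^2$, it follows that
$$|\det\mathbf J_n|=\sqrt2\,\det(\mathbf B_n)\,\frac{E\{a^2(1-I)\}+\gamma\mathbf c_n^\top\mathbf B_n^{-1}\mathbf c_n}{Ea^2}. \tag{A.3}$$
This is bounded away from zero. We define $\boldsymbol\Omega_n$ as the upper left $3\times3$ block of $\mathbf J_n^{-1}\operatorname{Cov}(\mathbf m)\mathbf J_n^{-\top}$ at the solution, and call its limit $\boldsymbol\Omega$.

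Let $\mathbf M=n^{-1/2}\sum\mathbf m_i$ and $U=n^{-1/2}\sum\ell_i$. Let $\mathbf A$ collect the sample means of $I\mathbf v\mathbf v^\top/\gamma$, $Ia\mathbf v/\gamma$, $a^2$ and $Ia^2$. The fourth moments of $(\mathbf m,\ell)$ are $O(1/\alpha)$, and the entries of $\mathbf A$ have variance $O(1/p)$. By Lyapunov's theorem, $(\mathbf M,U,\mathbf A)\to_d(\mathbf M_\infty,U_\infty,\mathbf A_\infty)$, where $\mathbf A_\infty$ is constant. The pair $(\mathbf M_\infty,U_\infty)$ is normal, and its covariance does not depend on $\mathbf d$.

**Step 2. Conditioning on the window.** By Lemma 1 and (ii), $\kappa^2+s^2$ is bounded away from zero. The density of $(Z,\xi)$ is at most $Ce^{-(z^2+\xi^2)/4}$, both unconditionally and given $I=1$. So $L$ has a bounded density under both laws, and $\{L\in\mathcal T_n\}$ has vanishing probability under both.

Let $\mathcal F$ be generated by $\{(i,O_i):L_i\in\mathcal T_n\}$. We work on the event that the window contains at most $n/2$ observations, of which at most $p/2$ have $I_i=1$. This event belongs to $\mathcal F$, and its probability tends to one.

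Let $P'$ be the law of $O$ given $L\notin\mathcal T_n$. Realize the observations outside the window as $O_i=O_i'$, where $O_1',\dots,O_n'$ are i.i.d. from $P'$ and independent of $\mathcal F$. For each coordinate $\psi$ of $(\mathbf m,\ell)$,
$$E\{\psi(O)-\psi(O')\}^2\le2E\{\psi^2(O)\mathbf 1(L\in\mathcal T_n)\}+2P(L\in\mathcal T_n)E\psi^2(O')\to0 .$$
After centering, $(\mathbf M,U)$ thus differs by $o_p(1)$ from a vector independent of $\mathcal F$. The conditional characteristic function of $(\mathbf M,U,\mathbf A)$ given $\mathcal F$ therefore converges pointwise in probability to that of its limit.

**Step 3. A local limit theorem.** Define the random measure
$$\Lambda_n(\cdot)=n^2\alpha^{1/2}E\big[\mathbf 1\{(U,\mathbf A)\in\cdot\}\,\delta_0(\mathbf S)\mathbf 1(N=p+1)\mid\mathcal F\big].$$
Here $\delta_0(\mathbf S)$ is evaluated by solving for the $a_i$ of three interpolated observations outside the window. We claim that $\mathbf M_\infty$ has a density $\pi_\infty$ and that, weakly in probability,
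$$\Lambda_n\to\pi_\infty(0)\,P\{(U_\infty,\mathbf A_\infty)\in\cdot\mid\mathbf M_\infty=0\}. \tag{A.4}$$

Fix a character of $(U,\mathbf A)$. It has the form $\exp\{\mathrm i\sum_i\vartheta(O_i)\}$, where $E'\vartheta^2=O(1/n)$ and $E'(\vartheta^2\mid I=1)=O(1/p)$. Put
$$\varphi_1(\boldsymbol\omega)=E'\{\exp(\mathrm i\vartheta+\mathrm i\,a\boldsymbol\omega^\top\mathbf v)\mid I=1\}.$$
The map $(a,z,\xi)\mapsto a\mathbf v$ has Jacobian $a^2$, and $|a|^{-2/3}$ is locally integrable. By (A.2), $\varphi_1$ is therefore the Fourier transform of a function with bounded $L^{4/3}$ norm. The Hausdorff–Young inequality gives $\int|\varphi_1|^4\le C$.

Integrating over the three chosen observations produces a version of the threefold convolution of that function, which lies in $L^4$. Integrating over a fourth produces the fourfold convolution, which is bounded and continuous. Fourier inversion is thus valid at $\mathbf S=0$, and the transform of $\Lambda_n$ equals
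$$\frac{n^2\alpha^{1/2}}{(2\pi)^3}\int E\Big[\exp\Big\{\mathrm i\boldsymbol\omega^\top\mathbf S+\mathrm i\sum_i\vartheta(O_i)\Big\}\mathbf 1(N=p+1)\Bigm|\mathcal F\Big]d\boldsymbol\omega .$$

Under $P'(\cdot\mid I=1)$, the law of $a\mathbf v$ converges in total variation to an absolutely continuous law. So for each $\epsilon>0$, eventually $|\varphi_1|\le1-c_0$ on $\{\|\boldsymbol\omega\|>\epsilon\}$. This region contributes at most $Cn^2(1-c_0)^{p/2-4}$, which vanishes by (iii).

On $\{\|\boldsymbol\omega\|\le\epsilon\}$, write $\mathbf 1(N=p+1)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm i\omega_4(N-p-1)}d\omega_4$. Let $\Delta'$ be the difference of two independent copies of $a\boldsymbol\omega^\top\mathbf v+\omega_4I$ under $P'$. We bound $E(1-\cos\Delta')$ from below in two ways.

First, the covariance of $a\mathbf v$ given $I=0$ has a nonsingular limit. This is because $a$ takes both values $\tau-1$ and $\tau$ in the limit, and $(Z,\xi)$ has a density given either. Fourth moments are bounded, so for small $\epsilon$ the pairs with both indicators zero contribute at least $c_0\|\boldsymbol\omega\|^2$. Second, the inequality
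$$1-\cos(x+y)\ge\tfrac12(1-\cos x)-(1-\cos y)$$
shows that pairs with unequal indicators contribute at least $c_0\alpha\omega_4^2-C\|\boldsymbol\omega\|^2$. Take a suitable convex combination of the two bounds, and apply the same inequality to include $\vartheta$. This gives
$$\big|E'\exp(\mathrm i\,a\boldsymbol\omega^\top\mathbf v+\mathrm i\omega_4I+\mathrm i\vartheta)\big|^2\le1-c_0(\|\boldsymbol\omega\|^2+\alpha\omega_4^2)+C/n .$$

In the variables $n^{1/2}(\boldsymbol\omega,\alpha^{1/2}\omega_4)$, the integrand is thus dominated by a fixed Gaussian function. In particular, $\operatorname{Cov}(\mathbf M_\infty)$ and $\boldsymbol\Omega$ are nonsingular. Step 2, dominated convergence and the continuity theorem now prove (A.4).

**Step 4. The total mass.** On $\{\mathbf S=0,N=p+1\}$ we have $\lambda^2\|\mathbf a\|^2=n\alpha-(2n\alpha)^{1/2}U$. Consider the joint law of $n^{1/2}(\hat\theta-\theta_n)$ and the fitted window. By Theorem 1, it dominates the measure with density
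$$q_n=\int\frac{\sqrt2\,D/(n\gamma)^3}{(2n\alpha)^{1/2}\chi_p\{n\alpha-(2n\alpha)^{1/2}U\}}\,d\Lambda_n$$
with respect to Lebesgue measure in $\mathbf d$ and the $P_{\theta,\lambda}$-law of the window. We set $q_n=0$ off the event of Step 2.

The numerator is a continuous function of $(\mathbf A,\gamma)$ near their limit, where it equals $|\det\mathbf J|$ by (A.3). The denominator converges to $\phi(U)$ locally uniformly. Since the integrand is nonnegative, truncation and (A.4) give
$$q_n\ge|\det\mathbf J|\,\pi_\infty(0)\,E\{1/\phi(U_\infty)\mid\mathbf M_\infty=0\}-o_p(1). \tag{A.5}$$

Write $\mathbf J^{-1}\mathbf M_\infty=(\mathbf d+\boldsymbol\zeta,\ U_\infty+\zeta')$, where $\boldsymbol\zeta\sim N_3(0,\boldsymbol\Omega)$. By Step 1, $U_\infty$ is standard normal and its covariance with this vector is $(0,0,0,1)^\top$. Hence $U_\infty$ is independent of $(\boldsymbol\zeta,\zeta')$. With $\phi_{\boldsymbol\Omega}$ the density of $\boldsymbol\zeta$, the main term in (A.5) is
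$$\phi_{\boldsymbol\Omega}(\mathbf d)\,E\{\phi(-\zeta')/\phi(-\zeta')\mid\boldsymbol\zeta=-\mathbf d\}=\phi_{\boldsymbol\Omega}(\mathbf d).$$
Dominated convergence yields $\int E_{\theta,\lambda}\{\phi_{\boldsymbol\Omega}(\mathbf d)-q_n\}_+\,d\mathbf d\to0$. Both laws being compared have mass one, so their total variation distance tends to zero. ∎

The next lemma transfers tail bounds that involve the whole sample.

**Lemma 2.** *Assume* (i)–(iii). *Let $\Xi_n$ be a function of $\{(L_i,Y_i)\}_{i\le n}$ that changes by at most $C_1$ when one pair is altered. Suppose that, for every $M$, $P_{\theta,\lambda_n}(\Xi_n\le4C_1)=O(n^{-4})$ uniformly in $\|\theta-\theta_n\|\le Mn^{-1/2}$. Then $\Xi_n$, evaluated at the fitted data, is positive with probability tending to one.*

*Proof.* On the truncation sets of Step 4, the weight $D/(\gamma^3\chi_p)$ is $O(n^{7/2})$. So (A.5) remains true when the integral is restricted to weights at most $n^4$. The fitted data therefore have weight at most $n^4$ with probability tending to one.

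In Theorem 1, fix $H$ and replace four of its observations by independent copies drawn given $I=1$. If $\Xi_n\le0$ before the replacement, then $\Xi_n\le4C_1$ after it. Integrating $\delta_0(\mathbf S)$ over the four original observations gives at most $C$, as in Step 3. Hence the event that $\Xi_n\le0$, the weight is at most $n^4$, and $\|\hat\theta-\theta_n\|\le Mn^{-1/2}$ has probability $O(n^{-3/2})$. Now let $M\to\infty$. ∎

### A.5. Proof of Theorem 3

The direction $\hat{\mathbf e}$ in A.2 is uniform and independent of the other fitted quantities, and $\hat s=O_p(\alpha^{1/2})$. Hence
$$\hat t=u_n+\kappa_nz(t)+O_p(n^{-1/2}). \tag{A.6}$$
Apply Theorem 2 to the interval with center $u_n+\kappa_nz(t)$ and radius $h+n^{-1/4}$, and condition on $(\theta^*,\hat{\mathbf e})$. It then suffices to treat i.i.d. data from $P_{\theta,\lambda_n}$, for arbitrary nonrandom sequences $\theta=\theta_n+O(n^{-1/2})$ and evaluation points $t_n=u_n+\kappa_nz(t)+O(n^{-1/2})$.

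**The law of $(L,Y)$.** Let $f_\circ$ be the density of $L^\circ=u+\kappa Z+sg$, and let $\Pi(t,y)=f_\circ(t)P(Y\le y\mid L^\circ=t)$. Put $t_+=t+\gamma(1-\tau)$ and $t_-=t-\gamma\tau$. Since $L=L^\circ+\gamma a$, separating the cases $r<0$, $r>0$ and $r=0$ shows that $L$ has density
$$f_L(t)=\Pi(t_+,t)+\{f_\circ(t_-)-\Pi(t_-,t)\}+\int_{t_-}^{t_+}\partial_y\Pi(t',t)\,dt' .$$
Likewise, $k_n(t,y)=f_L(t)\{P(Y\le y\mid L=t)-\tau\}$ equals
$$\begin{aligned}k_n^-(t,y)&=\Pi(t_+,y)-\tau f_L(t)&&\text{if }y<t,\\ k_n^+(t,y)&=\Pi(t_-,y)-f_\circ(t_-)+(1-\tau)f_L(t)&&\text{if }y\ge t.\end{aligned}$$
By (i), both expressions are locally Lipschitz in $(t,y,\theta)$, uniformly in $n$. The jump $k_n^+(t,t)-k_n^-(t,t)$ is the integral term in $f_L$. It has exact order $\alpha$ on compact sets. None of this requires $\alpha\to0$.

Now let $\alpha\to0$. As a function of $t$, $\Pi$ is the convolution of $|\kappa|^{-1}\phi\{(t-u)/\kappa\}F\{y\mid(t-u)/\kappa\}$ with $N(0,s^2)$. Taylor's theorem and Lemma 1 give
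$$\Pi-\tau f_\circ=k+\alpha\{e-\tau(1-\tau)\gamma_1f_T'\}+o(\alpha)+O(n^{-1/2}),\qquad f_L=f_\circ+\gamma j+o(\alpha).$$
Expanding in $t_\pm-t$ then yields, locally uniformly,
$$k_n^\pm=k+\alpha e_\pm+o(\alpha)+O(n^{-1/2}). \tag{A.7}$$

**The local objective.** If $c<\infty$, put $\epsilon_n=(nh)^{-1/2}$ and $c'=c$. If $c=\infty$, put $\epsilon_n=\alpha$ and $c'=1$. Then $\alpha/\epsilon_n\to c'$ and $n^{-1/2}=o(\epsilon_n)$. Along a subsequence, $h^2/\epsilon_n\to\varrho<\infty$.

Let $x_i=(L_i-t_n)/h$, $\eta(x)=\eta_0+\eta_1x$ and $y_n(x)=G_\tau(t_n)+G_\tau'(t_n)hx$. Parametrize the local line as $y_n+\epsilon_n\eta$. After centering and division by $nh\epsilon_n^2$, the convex objective (2.3) becomes
$$\frac1{nh\epsilon_n}\sum_iK(x_i)\int_0^{\eta(x_i)}\big[\mathbf 1\{Y_i\le y_n(x_i)+\epsilon_ny\}-\tau\big]dy .$$
Its mean is $\int K(x)\int_0^{\eta(x)}\epsilon_n^{-1}k_n\{t_n+hx,y_n(x)+\epsilon_ny\}\,dy\,dx$. By (A.7), this tends to
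$$w(t)\int K(x)\int_0^{\eta(x)}\{y-\tfrac12\varrho G_\tau''(t)x^2-c'b_\pm(t)\}\,dy\,dx .$$
The sign is irrelevant if $c=0$. It is the sign of $G_\tau(t)-t$ if $t\notin\mathcal C$, and the sign of $y$ if $t$ is interior to $\mathcal C$.

Replacing $\epsilon_ny$ by zero in the indicator changes the objective by a term of variance $O\{(\epsilon_n+\alpha)/(nh\epsilon_n^2)\}=o(1)$. The remaining centered term is linear in $\eta$. By the central limit theorem, it converges to $-w(t)(\mathcal N_0\eta_0+\mathcal N_1\eta_1)$ if $c<\infty$. It converges to zero if $c=\infty$. The limit objective is strongly convex, so the minimizers converge.

With a fixed sign, the limiting intercept is $\varrho\mu_2G_\tau''/2+c'b_\pm$, plus $\mathcal N_0$ when $c<\infty$. In the interior of $\mathcal C$ we have $G_\tau''=0$, and (2.9) gives (2.10). The last term of (2.10) is a norm. Hence the minimizer is zero whenever the coefficients of the linear term lie in a certain neighborhood of zero, which has positive probability. For $c=\infty$, pointwise minimization in $x$ gives $\eta\equiv\operatorname{median}(b_+,0,b_-)$.

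Adding $G_\tau(t_n)-G_\tau(t)=\alpha b_0(t)+o(\epsilon_n)$ completes the proof. ∎

### A.6. Proof of Theorem 4

Let $x_i=(L_i-t)/h$, and write $\eta_+$ and $\eta_-$ for the positive and negative parts of $\eta(\cdot)$. At the identity line, the directional derivative of the local objective is
$$\Xi(t,\eta)=\sum_iK(x_i)\big[\eta_+(x_i)\{\mathbf 1(r_i\le0)-\tau\}-\eta_-(x_i)\{\mathbf 1(r_i<0)-\tau\}\big].$$
If this is positive for every unit vector $(\eta_0,\eta_1)$, the identity line is the unique minimizer. Abbreviate $k_n^\pm(t,t)$ to $k_n^\pm(t)$. Under $P_{\theta,\lambda_n}$,
$$E\Xi(t,\eta)=nh\int K(x)\{\eta_+(x)k_n^+(t+hx)-\eta_-(x)k_n^-(t+hx)\}dx .$$

Say that the *margin condition* holds at $t$ if $\min\{k_n^+(t),-k_n^-(t)\}\ge c_0\alpha$. Suppose it holds at $\theta_n$ throughout the $h$-neighborhood of $\mathcal J_n$. Since $n^{-1/2}=o(\alpha)$, it persists with a smaller constant for $\|\theta-\theta_n\|\le Mn^{-1/2}$. Then $E\Xi\ge c_0nh\alpha$ for $t\in\mathcal J_n$ and unit $\eta$.

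The summands of $\Xi$ are bounded and have total variance $O(nh)$. Bernstein's inequality gives $P(\Xi\le E\Xi/2)\le\exp(-c_0nh\alpha^2)$, which is smaller than every power of $n^{-1}$. As $\Xi$ is $O(n/h)$-Lipschitz in $(t,\eta)$, a grid of polynomial size suffices for uniformity. Lemma 2, applied to $\inf_{t,\eta}\Xi$, now gives (2.11). It remains to verify the margin condition.

**Part (b).** On $\mathcal O_0$, (A.7) gives $k_n^\pm/\alpha\to-wb_\pm$ locally uniformly. This proves the margin condition on compact subsets.

If $\mathcal C=\mathbb R$, then $k(t,t)\equiv0$. Differentiating gives $j=0$, $\partial_tk=-w$ and $\partial_t^2k=\partial_y^2k-2w'$ at $y=t$. Consequently,
$$\begin{aligned}-w\,\frac{b_++b_-}2={}&f_T\Big[f\{u_1+\kappa_1z(t)+\gamma_1(\tau-\tfrac12)\}+\tfrac12\tau(1-\tau)\gamma_1^2\partial_yf\Big]\\&+\tau(1-\tau)\gamma_1(f_T-\gamma_1w)',\end{aligned} \tag{A.8}$$
with $f$ and $\partial_yf$ evaluated at $(t\mid z(t))$. By (2.7), the right side integrates to zero, so it vanishes somewhere. At that point $b_\pm=\mp\gamma_1/2$, and hence $\mathcal O_0\ne\emptyset$. If $\sigma$ is also constant, then $f\equiv1/\gamma_1$ and $\partial_yf$ is constant. Both terms in (A.8) then vanish identically.

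**Part (a).** It suffices to find a bounded sequence $t_n^*$ at which the margin condition holds. The Lipschitz property extends it to a neighborhood of radius $c_0\alpha$, and $h=o(\alpha)$. By a subsequence argument, we may assume that $(\alpha,\theta_n,\lambda_n)$ converges.

If $\alpha\to0$ and $\mathcal C=\mathbb R$, choose a point of $\mathcal O_0$. If $\alpha\to0$ and $\mathcal C\ne\mathbb R$, then $k(t,t)$ takes both signs, because its integral is zero by (2.2). So $k_n^++k_n^-$ has a zero in a fixed compact interval. There $k_n^+$ and $-k_n^-$ both equal half the jump, which has exact order $\alpha$.

If $\alpha$ has a positive limit, consider the limiting law, with functions $k_\infty^\pm$. It satisfies
$$f_L(t)E(a\mid L=t)=-k_\infty^-(t)-\gamma\int_{\tau-1}^\tau(\tau-b)\,\partial_y\Pi(t-\gamma b,t)\,db .$$
This continuous function integrates to $Ea=0$, so it vanishes at some $t^*$. Since $0<\tau-b<1$, the value $-k_\infty^-(t^*)$ lies strictly between zero and the jump. Thus $k_\infty^-(t^*)<0<k_\infty^+(t^*)$, and the margin condition holds at $t^*$ for large $n$. ∎

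### A.7. Proof of Theorem 5

If $p^2h/n\to0$, then $p/n\to0$ and Theorem 3(a) applies. Otherwise, choose a subsequence on which $p(h/n)^{1/2}\to c\in(0,\infty]$ and $(\alpha,\theta_n,\lambda_n)$ converges. Let $\mathcal O_\pm=\{t:\pm(G_\tau(t)-t)>0\}$. By (2.2), both sets are nonempty unless $\mathcal C=\mathbb R$.

**Case 1: $c<\infty$.** Here $\alpha\to0$. If $\mathcal C$ has interior points, the limit at each of them has an atom, so (2.8) fails there.

Otherwise the closures of $\mathcal O_+$ and $\mathcal O_-$ cover $\mathbb R$. By connectedness they share a point, which lies in $\mathcal C$. By (2.9), at least one of $b_0+b_+$ and $b_0+b_-$ is nonzero at that point. By continuity, it is nonzero on an open subinterval of the corresponding set $\mathcal O_\pm$. Theorem 3(b) excludes (2.8) on this interval.

**Case 2: $c=\infty$ and $\alpha\to0$.** Let $t\in\mathcal O_0$, and use the reduction in A.5. The function $\eta\mapsto\Xi(t_n,\eta)/(nh\alpha)$ is convex and has variance $O\{1/(nh\alpha^2)\}=o(1)$. Its mean converges to a limit that is positive on the unit circle. By local uniformity, $P\{\hat G_\tau(\hat t)=\hat t\}\to1$. By (A.6), the estimator is then nonrandom up to $O_p(n^{-1/2})$, which excludes (2.8). Since $\mathcal O_0$ is open, we are done unless it is empty.

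If $\mathcal O_0$ is empty, then $\mathcal C\ne\mathbb R$ by (A.8). Add to $\mathcal O_+$ the interior points of $\mathcal C$ with $b_+\ge0$, and add to $\mathcal O_-$ those with $b_-\le0$. The enlarged sets are nonempty and partition the dense open set $\mathbb R\setminus\partial\mathcal C$. On that set the limit in Theorem 3(c) is continuous, and it equals $b_0+b_\pm$ on $\mathcal O_\pm$. The argument of Case 1 shows that it is nonzero on an open interval. There $(nh)^{1/2}|\mathcal E_n(t)|\to\infty$ in probability.

**Case 3: $\alpha$ has a positive limit.** Let $(u_\infty,\kappa_\infty)$ be the limit of $(u_n,\kappa_n)$. Along a further subsequence, the intervals of Theorem 4(a) contain a fixed open interval. If $\kappa_\infty\ne0$, its preimage under $t\mapsto u_\infty+\kappa_\infty z(t)$ is an open interval. For $t$ in the preimage, $P\{\hat G_\tau(\hat t)=\hat t\}\to1$, and (A.6) again excludes (2.8).

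If $\kappa_\infty=0$, then $\hat t\to_pu_\infty$ for every $t$. Use the reduction in A.5, now parametrizing the local line by $\eta(x)$ itself. The centered objective, divided by $nh$, converges in probability to
$$\int K(x)\int_0^{\eta(x)}k_\infty(u_\infty,y)\,dy\,dx .$$
The function $k_\infty(u_\infty,\cdot)$ is strictly increasing and changes sign, so the minimizer is unique. Hence $\hat G_\tau(\hat t)$ has a probability limit that does not depend on $t$. But $G_\tau$ is continuous and, because $\kappa_0\ne0$, not constant. The estimator is therefore inconsistent on an open interval. ∎
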